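\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}[section]
\newcommand{\bl}{\boldsymbol{\lambda}}
\begin{document}
\title{Uniformly optimal levels for method-of-quantiles estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The large deviation rate function of a method-of-quantiles estimator depends on a probability level $\lambda\in(0,1)$. We ask when one level gives the largest rate for all true values and all deviations at once. We consider models with a common support in which the estimators of all levels are defined. For each $\lambda$ exactly one such model has this property, up to reparametrization and increasing transformations of the data. It is an explicit log-concave location model with doubly exponential tails. The characterization needs no differentiability, is stable among location models, and extends to levels which move with the parameter. With two or more levels and positive continuous densities, a uniformly optimal choice never exists.\\
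\ \\
\emph{AMS Subject Classification:} 60F10; 62E10; 62F12.\\
\emph{Keywords:} characterization of distributions; logarithmic mean; optimal spacing; order statistics; relative entropy.
\end{abstract}

\section{Introduction}
The Method of Quantiles (MQ) estimates a parameter by requiring that some quantiles of the model agree with those of the sample. Its accuracy depends on the probability levels which are used. The choice of these levels is the classical optimal spacing problem; see (Ogawa 1951) and (Eubank 1981), and (Farias, Moisan and Brossier 2013) for the related choice of a binary quantizer. In these works the criterion is an asymptotic variance, so it only concerns small errors.

Errors of a fixed size are described by large deviations. For order statistics we refer to (Duffy, Macci and Torrisi 2011) and (Hashorva, Macci and Pacchiarotti 2013), and to (Fan 2023) for sharp asymptotics at a given level. The rate function $I_{\lambda,\theta_0}$ of the MQ estimator of level $\lambda$, when the true value is $\theta_0$, is obtained in (Bignozzi, Macci and Petrella 2016). There a level $\lambda_{\max}$ is called optimal if it maximizes $I''_{\lambda,\theta_0}(\theta_0)$. When it is unique, this level beats any given competitor near $\theta_0$, but in a neighborhood which depends on the competitor. So one may ask whether a level $\lambda$ can satisfy
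$$I_{\lambda,\theta_0}(\theta)\geq I_{\lambda',\theta_0}(\theta)\quad\mbox{for all }\lambda',\ \theta_0\mbox{ and }\theta.$$
We call such a level \emph{uniformly optimal}.

We determine when this happens. Under Condition \ref{cond} below, $\lambda$ is uniformly optimal if and only if an increasing transformation of the data turns the model into the location model generated by $G_\lambda$, where
\begin{equation}\label{eq:G}
G_\lambda^{-1}(u):=\int_\lambda^u\frac{(v-\lambda)\,dv}{v(1-v)\log\frac{v(1-\lambda)}{(1-v)\lambda}}.
\end{equation}
We also solve the problem for levels which move with the parameter, and we show that a location model with an almost uniformly optimal level is close to \eqref{eq:G}. Finally we prove that the phenomenon is confined to a single level. With $k\geq2$ levels and positive continuous densities no choice is uniformly optimal, whether one estimates one parameter or $k$ parameters.

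Some neighboring results should be recalled. For a fixed pair $(\theta_0,\theta)$, maximizing the rate amounts to finding a partition which retains as much relative entropy as possible. This is studied in (Poor and Thomas 1977) and (Tsitsiklis 1993), and the stationarity equation that we use comes from that literature. The maximum over single levels is the population version of the statistic of (Berk and Jones 1979); see also (Jager and Wellner 2007). Distributions are characterized by the \emph{local} Bahadur optimality of a test in (Nikitin 1995), and non-local optimality of maximum likelihood is studied in (Kester and Kallenberg 1986). We are not aware of earlier work on levels which are optimal for all pairs simultaneously, or on the distributions \eqref{eq:G}.

Section \ref{sec:prel} contains the definitions. One level is treated in Section \ref{sec:one} and several levels in Section \ref{sec:several}. Section \ref{sec:ex} describes the exceptional models, and Section \ref{sec:comp} shows how uniform optimality fails in some classical ones.

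\section{Preliminaries}\label{sec:prel}
Here we introduce the rate functions to be compared, and some notation for the distributions \eqref{eq:G}.

\subsection{Large deviations}
We follow (Dembo and Zeitouni 1998) for the large deviation principle (LDP), Cram\'er's theorem and the contraction principle. All LDPs have speed $n$. We write
$$H(u|v):=u\log\frac uv+(1-u)\log\frac{1-u}{1-v},$$
extended in the usual way to a lower semi-continuous function on $[0,1]^2$.

\subsection{MQ estimators}
\begin{condition}\label{cond}
There is an interval $(\alpha,\omega)$, possibly unbounded, such that every distribution function $F_\theta$ ($\theta\in\Theta$) is a continuous and strictly increasing map of $(\alpha,\omega)$ onto $(0,1)$. For all $x\in(\alpha,\omega)$ and $\lambda\in(0,1)$, exactly one $\theta\in\Theta$ satisfies $F_\theta(x)=\lambda$; we call it $\theta_\lambda(x)$.
\end{condition}

This is Condition 2.2 in (Bignozzi, Macci and Petrella 2016), for a common support and for all levels. It implies that the graphs of two different $F_\theta$ do not meet over $(\alpha,\omega)$, so the model is stochastically ordered.

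The MQ estimator of level $\lambda$ is $\theta_\lambda(X_{[\lambda n]:n})$, where $X_{1:n}\leq\cdots\leq X_{n:n}$ is an ordered i.i.d. sample from $F_{\theta_0}$. By Proposition 3.1 in the same paper, if $\theta_\lambda(\cdot)$ is continuous, it satisfies the LDP with rate function
$$I_{\lambda,\theta_0}(\theta):=H\big(\lambda\,|\,F_{\theta_0}(F_\theta^{-1}(\lambda))\big).$$
The upper envelope of these functions is
$$I^*_{\theta_0}(\theta):=\sup_{\lambda\in(0,1)}I_{\lambda,\theta_0}(\theta)=\sup_{x\in(\alpha,\omega)}H(F_\theta(x)|F_{\theta_0}(x)).$$

In general $\lambda_{\max}$ depends on the parameter, so we also let the level move. A \emph{level curve} is a continuous nonincreasing function $\ell:(\alpha,\omega)\to(0,1)$, and a level is a constant level curve. Each $F_\theta$ crosses $\ell$ at exactly one point $q(\theta)$, and $q$ is a bijection of $\Theta$ onto $(\alpha,\omega)$ by Condition \ref{cond}. The corresponding estimator is $q^{-1}(\hat x_n)$, where $\hat x_n:=\min\{x:\hat F_n(x)\geq\ell(x)\}$ and $\hat F_n$ is the empirical distribution function.

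We have $\{\hat x_n\leq x\}=\{\hat F_n(x)\geq\ell(x)\}$. So, by Cram\'er's theorem for Bernoulli variables, both tails of $\hat x_n$ have exponent $H(\ell(x)|F_{\theta_0}(x))$. This function of $x$ is continuous, is strictly monotone on each side of $q(\theta_0)$, and diverges at $\alpha$ and $\omega$. Hence it is a good rate function for $\hat x_n$. If $q^{-1}$ is continuous, the estimator satisfies the LDP with rate function
$$I_{\ell,\theta_0}(\theta):=H\big(\ell(q(\theta))\,|\,F_{\theta_0}(q(\theta))\big)=I_{\ell(q(\theta)),\theta_0}(\theta).$$

\begin{definition}\label{def:one}
A level curve $\ell$ is \emph{uniformly optimal} if $I_{\ell,\theta_0}(\theta)=I^*_{\theta_0}(\theta)$ for all $\theta_0,\theta\in\Theta$.
\end{definition}

This definition only involves the displayed formulas, and the proofs below need no continuity with respect to $\theta$.

\subsection{The distributions $G_\lambda$}
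We set
$$z(u):=\log\frac u{1-u},\qquad S(d):=\frac{\sinh(d/2)}{d/2},\qquad L(r,s):=\frac{r-s}{\log r-\log s},$$
with $S(0):=1$ and $L(r,r):=r$. Thus $L$ is the logarithmic mean. For $u,v\in(0,1)$ let
\begin{equation}\label{eq:w}
w_u(v):=\frac1{L\left(\frac uv,\frac{1-u}{1-v}\right)}=v(1-v)\frac{z(v)-z(u)}{v-u}
=\sqrt{\frac{v(1-v)}{u(1-u)}}\,\frac1{S(z(v)-z(u))}.
\end{equation}
The last equality holds because $v-u=2\sqrt{u(1-u)v(1-v)}\,\sinh\frac{z(v)-z(u)}2$. The function $w$ is smooth and positive, and
\begin{equation}\label{eq:dH}
\partial_uH(u|v)=-(z(v)-z(u)),\qquad \partial_vH(u|v)=\frac{z(v)-z(u)}{w_u(v)}.
\end{equation}
Formula \eqref{eq:G} reads $G_\lambda^{-1}(u)=\int_\lambda^udv/w_\lambda(v)$. This integral diverges at both ends, since
\begin{equation}\label{eq:wtails}
w_\lambda(v)\sim\frac v\lambda\log\frac1v\ \ (v\to0),\qquad
w_\lambda(v)\sim\frac{1-v}{1-\lambda}\log\frac1{1-v}\ \ (v\to1).
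\end{equation}
So $G_\lambda$ is a strictly increasing distribution function on $\mathbb R$, with $G_\lambda(0)=\lambda$ and $G_\lambda'=w_\lambda(G_\lambda)$.

\section{Results for one level}\label{sec:one}
The characterization rests on two lemmas. The first gives sufficiency.

\begin{lemma}[A three-point inequality]\label{lem:three}
For $\lambda,u,v\in(0,1)$ with $u\neq v$, the number
$$(z(v)-z(u))\left(\frac{w_\lambda(v)}{w_u(v)}-w_\lambda(u)\right)$$
has the sign of $\lambda-u$.
\end{lemma}
\begin{proof}
Put $a:=z(u)-z(\lambda)$ and $b:=z(v)-z(u)\neq0$. By \eqref{eq:w},
$$\frac{w_\lambda(v)}{w_u(v)w_\lambda(u)}=\frac{S(a)S(b)}{S(a+b)}.$$
The function $\log S$ is the cumulant generating function of the uniform law on $(-1/2,1/2)$, so $(\log S)''>0$. Therefore
$$\log\frac{S(a+b)}{S(a)S(b)}=\int_0^a\int_0^b(\log S)''(s+t)\,dt\,ds$$
has the sign of $ab$. The number in the statement thus has the sign of $-ab^2$.
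\end{proof}

The second lemma gives necessity. Its hypotheses are weak enough to apply also to limits of models.

\begin{lemma}\label{lem:nec}
Let $K$ be an interval and let $\ell:K\to(0,1)$ be continuous. For each $a\in K$ let $U_a:K\to(0,1)$ be continuous and nondecreasing, and such that $U_a(x)-\ell(x)$ has the sign of $x-a$. Assume that
$$H(U_x(y)|U_a(y))\leq H(\ell(x)|U_a(x))\quad\mbox{for all }a,x,y\in K.$$
Then there is a continuous function $A$ such that
$$\psi_a(x):=\int_a^x\frac{dU_a(y)}{w_{\ell(y)}(U_a(y))}=A(x)-A(a)\quad\mbox{for all }a,x\in K.$$
\end{lemma}
\begin{proof}
Fix $a<x<b$ in $K$. For a function $g$ write $\Delta g:=g(y)-g(x)$, and let $y\to x$ from either side. For $c\in\{a,b\}$, the mean value theorem and \eqref{eq:dH} give
$$0\geq H(U_x(y)|U_c(y))-H(U_x(x)|U_c(x))=(z(v)-z(u))\left(\frac{\Delta U_c}{w_u(v)}-\Delta U_x\right),$$
where the intermediate point $(u,v)$ tends to $(\ell(x),U_c(x))$. For $y$ near $x$ the first factor is positive if $c=a$ and negative if $c=b$. Since $U_c$ is monotone, $\Delta U_c/w_u(v)=(1+o(1))\Delta\psi_c$. Hence
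$$(1+o(1))\Delta\psi_a\leq\Delta U_x\leq(1+o(1))\Delta\psi_b.$$
Put $D:=\psi_a-\psi_b$ and $\tau(y):=\psi_a(y)+\psi_b(y)+y$. Then $\tau$ is continuous and strictly increasing, and $D\circ\tau^{-1}$ is Lipschitz. We have shown that $\Delta D\leq o(|\Delta\tau|)$ on both sides of every $x\in(a,b)$. So the derivative of $D\circ\tau^{-1}$ vanishes wherever it exists in $(\tau(a),\tau(b))$, and $D$ is constant on $[a,b]$:
$$\psi_a(x)-\psi_b(x)=\psi_a(b)=-\psi_b(a)\quad\mbox{for }a\leq x\leq b.$$
The second equality says that $\psi_a(b)$ is antisymmetric in $(a,b)$. The first then gives $\psi_a(x)+\psi_x(b)=\psi_a(b)$ for ordered triples, and by antisymmetry for all triples. We take $A:=\psi_{a_0}$ for any $a_0\in K$.
\end{proof}

\begin{proposition}[Characterization of uniform optimality]\label{prop:main}
Assume that Condition \ref{cond} holds.\\
(i) A level curve $\ell$ is uniformly optimal if and only if there is a continuous and strictly increasing function $A$ on $(\alpha,\omega)$ such that
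\begin{equation}\label{eq:ode}
dF_\theta(x)=w_{\ell(x)}(F_\theta(x))\,dA(x)\quad\mbox{for all }\theta\in\Theta.
\end{equation}
In this case, for $\theta\neq\theta_0$, the function $u\mapsto I_{u,\theta_0}(\theta)$ is strictly increasing up to $u=\ell(q(\theta))$ and strictly decreasing afterwards.\\
(ii) A level $\lambda$ is uniformly optimal if and only if
$$F_\theta(x)=G_\lambda(A(x)-B(\theta))$$
for an increasing homeomorphism $A:(\alpha,\omega)\to\mathbb R$ and a bijection $B:\Theta\to\mathbb R$.
\end{proposition}
\begin{proof}
(i) If $\ell$ is uniformly optimal, Lemma \ref{lem:nec} applies with $K=(\alpha,\omega)$ and $U_a=F_{q^{-1}(a)}$. This gives \eqref{eq:ode}, and $A$ is strictly increasing because the functions $F_\theta$ are.

Conversely, assume \eqref{eq:ode}. Then each $F_\theta$ is a $C^1$ function of the variable $A$. Let $\theta\neq\theta_0$, so that $u:=F_\theta(x)$ and $v:=F_{\theta_0}(x)$ differ for all $x$. By \eqref{eq:dH},
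$$\frac d{dA}H(u|v)=(z(v)-z(u))\left(\frac{w_{\ell(x)}(v)}{w_u(v)}-w_{\ell(x)}(u)\right).$$
By Lemma \ref{lem:three} this has the sign of $\ell(x)-F_\theta(x)$, which is the sign of $q(\theta)-x$. Since $H(u|v)=I_{u,\theta_0}(\theta)$, we obtain the stated monotonicity, and hence uniform optimality.

(ii) For $\ell\equiv\lambda$, equation \eqref{eq:ode} is equivalent to $G_\lambda^{-1}(F_\theta(x))=A(x)-A(q(\theta))$. The left side ranges over $\mathbb R$ as $x$ varies. So $A$ is onto, and $B:=A\circ q$ is a bijection.
\end{proof}

For location models the conclusion persists, approximately, when the envelope is only approximately attained.

\begin{proposition}[Stability]\label{prop:stab}
For all $\lambda\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $F_\theta=G(\cdot-\theta)$, $\theta\in\mathbb R$, where the distribution function $G$ is continuous and strictly increasing on $\mathbb R$. If $I_{\lambda,0}(\theta)\geq(1-\delta)I^*_0(\theta)$ for all $\theta$, then
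$$\sup_{x\in\mathbb R}|G(\eta+sx)-G_\lambda(x)|<\varepsilon\quad\mbox{for some }\eta\in\mathbb R\mbox{ and }s>0.$$
\end{proposition}
\begin{proof}
Let $G^{(n)}$ satisfy the hypothesis with $\delta_n\to0$. After affine changes of variable we may assume $G^{(n)}(0)=\lambda$ and $G^{(n)}(1)=G_\lambda(1)$. By Helly's selection theorem and P\'olya's theorem, it suffices to show that every pointwise subsequential limit $G:\mathbb R\to[0,1]$ equals $G_\lambda$. The function $H$ is lower semi-continuous, and $H(\lambda|\cdot):[0,1]\to[0,\infty]$ is continuous. Therefore
\begin{equation}\label{eq:limit}
H(G(x)|G(x+t))\leq H(\lambda|G(t))\quad\mbox{for all }x,t\in\mathbb R.
\end{equation}

Take $x=-t/2$. Letting $t\downarrow0$ we get $H(G(0-)|G(0+))\leq H(\lambda|G(0+))$. Since $G(0-)\leq\lambda\leq G(0+)<1$, this forces $G(0-)=\lambda$. Letting $t\uparrow0$ we then get $H(G(0+)|\lambda)\leq0$. So $G$ is continuous at $0$, and it is continuous everywhere by \eqref{eq:limit} and Pinsker's inequality. Moreover $G(t)\neq\lambda$ for $t\neq0$: otherwise $G$ would be periodic by \eqref{eq:limit}, and hence constant.

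Let $T>0$ satisfy $G(-T)>0$ and $G(T)<1$. By \eqref{eq:limit}, Lemma \ref{lem:nec} applies with $K=[0,T]$, $\ell\equiv\lambda$ and $U_a=G(\cdot-a)$. So the continuous function $\psi:=G_\lambda^{-1}\circ G$ satisfies $\psi(x-a)=\psi(x)-\psi(a)$ for $a,x\in[0,T]$. Hence $G(t)=G_\lambda(ct)$ on $[-T,T]$, with $c$ independent of $T$. If the supremum $T^*$ of such values $T$ were finite, we would have $G(\pm T^*)=G_\lambda(\pm cT^*)\in(0,1)$, and a larger $T$ would be allowed. Thus $G=G_\lambda(c\,\cdot)$ on $\mathbb R$, and $c=1$ by the normalization.
\end{proof}

\section{Results for several levels}\label{sec:several}
We now show that Proposition \ref{prop:main}(ii) has no counterpart for two or more levels. A \emph{spacing} is a vector $\bl=(\lambda_1,\ldots,\lambda_k)$ with $0=\lambda_0<\lambda_1<\cdots<\lambda_k<\lambda_{k+1}=1$. We put $p_j:=\lambda_{j+1}-\lambda_j$ and, for another spacing $\mathbf u$,
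$$H(\bl|\mathbf u):=\sum_{j=0}^kp_j\log\frac{p_j}{u_{j+1}-u_j}.$$
The vector $(F_{\theta_0}(X_{[\lambda_jn]:n}))_{1\leq j\leq k}$ satisfies the LDP with good rate function $H(\bl|\cdot)$. This follows from the Dirichlet density of its increments and Stirling's formula; see (Duffy, Macci and Torrisi 2011) for a sample path version. We set
$$I_{\bl,\theta_0}(\theta):=H(\bl|\mathbf u(\theta)),\quad\mbox{where }u_j(\theta):=F_{\theta_0}(F_\theta^{-1}(\lambda_j)).$$

\begin{definition}
A spacing $\bl$ is \emph{uniformly optimal} if $I_{\bl,\theta_0}(\theta)\geq I_{\bl',\theta_0}(\theta)$ for all $\theta_0,\theta\in\Theta$ and all spacings $\bl'$ of the same length.
\end{definition}

\begin{remark}[The meaning of $I_{\bl,\theta_0}$]
If $k$ parameters are determined continuously by the $k$ quantiles, then $I_{\bl,\theta_0}$ is the rate function of their MQ estimator. With one parameter, consider the continuous functions of the $k$ sample quantiles which return $\theta$ at the quantiles of $F_\theta$. By the contraction principle, $I_{\bl,\theta_0}$ is an upper bound for their rate functions.

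Under Condition \ref{cond}, with continuous $\theta_\lambda(\cdot)$ and monotone likelihood ratios, this bound is attained at any given pair $\theta\neq\theta_0$. Indeed the gradient $\mathbf c$ of the convex function $H(\bl|\cdot)$ at $\mathbf u(\theta)$ then has components of one sign, and it suffices to match $\sum_jc_ju_j(\cdot)$ with $\sum_jc_jF_{\theta_0}(X_{[\lambda_jn]:n})$.
\end{remark}

We need the stationarity equation of an optimal partition, including its degenerate case.

\begin{lemma}\label{lem:stat}
Let $\tilde f$ and $f$ be positive continuous densities on $(\alpha,\omega)$. For $\alpha=x_0<x_1<\cdots<x_k<x_{k+1}=\omega$, let $\tilde P_j$ and $P_j$ be their integrals over $(x_j,x_{j+1})$, and let $r_j:=\tilde P_j/P_j$. If $(x_1,\ldots,x_k)$ maximizes $\sum_j\tilde P_j\log r_j$, then
$$\tilde f(x_j)=f(x_j)L(r_{j-1},r_j)\quad\mbox{for }j=1,\ldots,k.$$
\end{lemma}
\begin{proof}
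The derivative of the sum with respect to $x_j$ is
$$\tilde f(x_j)(\log r_{j-1}-\log r_j)-f(x_j)(r_{j-1}-r_j).$$
This settles the case $r_{j-1}\neq r_j$. Suppose that $r_{j-1}=r_j=r$. By the log-sum inequality, moving $x_j$ within $(x_{j-1},x_{j+1})$ strictly increases the sum unless both ratios remain equal to $r$. So $\tilde f=rf$ on this interval.
\end{proof}

In the next proof the lemma gives two functional differential equations for the same distribution function, one for the lowest level and one for the highest. Far in the tail they can agree to leading order, and the contradiction comes from exponentially small terms.

\begin{proposition}[One parameter and $k\geq2$ levels]\label{prop:several}
Assume that Condition \ref{cond} holds, and that every $F_\theta$ has a positive continuous density $f_\theta$ on $(\alpha,\omega)$. Then no spacing of length $k\geq2$ is uniformly optimal.
\end{proposition}
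\begin{proof}
Suppose that $\bl$ is uniformly optimal. For $x\in(\alpha,\omega)$ define
$$x^+:=F^{-1}_{\theta_{\lambda_1}(x)}(\lambda_2)>x,\qquad x^-:=F^{-1}_{\theta_{\lambda_k}(x)}(\lambda_{k-1})<x.$$
By Condition \ref{cond}, the maps $x\mapsto x^\pm$ are increasing bijections of $(\alpha,\omega)$, and hence homeomorphisms. Write $F:=F_{\theta_0}$, $f:=f_{\theta_0}$ and $P[s,t]:=F(t)-F(s)$. For $j=1$ and $j=k$ we apply Lemma \ref{lem:stat} to $\tilde f=f_{\theta_{\lambda_j}(x)}$, and we get
\begin{align}
f(x)\,L\left(\frac{p_0}{F(x)},\frac{p_1}{P[x,x^+]}\right)&=p_0\,a(x),\label{eq:first}\\
f(x)\,L\left(\frac{p_{k-1}}{P[x^-,x]},\frac{p_k}{1-F(x)}\right)&=p_{k-1}\,b(x),\label{eq:last}
\end{align}
where the functions $a$ and $b$ do not depend on $\theta_0$. They are positive and continuous, because the left sides are.

We let $\theta_0$ run through the sequence $\theta_{1/n}(t_n)$, where $t_n\uparrow\omega$. Then $F\to0$ locally uniformly on $(\alpha,\omega)$. Unless otherwise stated, all limits below are taken along this sequence.

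\medskip\noindent\underline{Step 1}: $F(x)/F(y)\to0$ whenever $x<y$.
By \eqref{eq:last}, locally uniformly in $x$,
\begin{equation}\label{eq:rough}
f(x)\sim b(x)P[x^-,x]\log\frac1{P[x^-,x]}.
\end{equation}
We claim that, for $s<x<y$, there is $\beta\in(0,1)$ such that eventually
\begin{equation}\label{eq:growth}
P[x,y]\geq P[s,x]^\beta.
\end{equation}
Suppose first that $y^-\leq s$. For $t\in[x,y]$ we have $D(t):=P[s,t]\leq P[t^-,t]$. Since $u\log(1/u)$ is increasing near $0$, \eqref{eq:rough} gives $D'\geq cD\log(1/D)$ on $[x,y]$ eventually, with a fixed $c>0$. Thus $D(y)\geq D(x)^{\beta'}$, where $\beta':=e^{-c(y-x)}$. As $D(x)\to0$, we get \eqref{eq:growth} for any $\beta\in(\beta',1)$.

In general, divide $[s,x]$ into cells of equal length $\delta$, so small that $x+\delta\leq y$ and $t^-\leq t-2\delta$ on $[s,y]$. By the first case the mass of each cell is negligible with respect to that of the next one, so $P[s,x]\sim P[x-\delta,x]$. The first case for the points $x-\delta<x<x+\delta$ now gives \eqref{eq:growth}, after a slight increase of $\beta$.

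Take $s=x^-$. By \eqref{eq:rough} and \eqref{eq:growth}, $f(x)=o(P[x,y])$ for every $y>x$, and in particular for $y=x^+$. Since $L$ does not exceed its larger argument, \eqref{eq:first} gives
$$f(x)\geq a(x)\min\{F(x),\,p_0P[x,x^+]/p_1\}.$$
So the minimum is eventually $F(x)$, and $F(x)=O(f(x))=o(P[x,y])=o(F(y))$.

By monotonicity and compactness, it follows that
$$\varepsilon_-(x):=\frac{F(x^-)}{F(x)}\quad\mbox{and}\quad\varepsilon_+(x):=\frac{F(x)}{F(x^+)}$$
tend to zero locally uniformly.

\medskip\noindent\underline{Step 2}: $p_0=p_1$ and $p_{k-1}=p_k$.
Put $m:=\log\frac{p_{k-1}}{p_kF}$. On any compact set, \eqref{eq:last} and \eqref{eq:first} can eventually be written as
\begin{equation}\label{eq:two}
-m'(x)=b(x)m(x)(1-\zeta(x))=a(x)\left(m(x)-m(x^+)+\log\frac{p_0}{p_1}\right)(1+\xi(x)),
\end{equation}
where
\begin{align}
1-\zeta&:=\left(1+\frac1m\log\frac{1-F}{1-\varepsilon_-}\right)\left(\frac1{1-\varepsilon_-}-\frac{p_k}{p_{k-1}}\,\frac F{1-F}\right)^{-1},\label{eq:zeta}\\
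1+\xi&:=\left(1+\frac{\log(1-\varepsilon_+)}{\log(p_0/(p_1\varepsilon_+))}\right)\left(1-\frac{p_1}{p_0}\,\frac{\varepsilon_+}{1-\varepsilon_+}\right)^{-1}.\nonumber
\end{align}
Thus $\zeta=O(\varepsilon_-+F)$ and $\xi\sim p_1\varepsilon_+/p_0$, locally uniformly. Fix $x_0\in(\alpha,\omega)$ and set
$$C:=m(x_0)\to\infty,\qquad N(x):=\exp\left(-\int_{x_0}^xb\right),$$
$$M_-(x):=N(x^-)-N(x),\qquad M_+(x):=N(x)-N(x^+).$$
The functions $N$ and $M_\pm$ are positive, continuous and independent of $\theta_0$. The function $N$ is strictly decreasing, and $M_\pm(x)\to0$ as $x\to\omega$. Integrating the first equality in \eqref{eq:two} we get
\begin{equation}\label{eq:m}
m(x)=CN(x)\exp\left(\int_{x_0}^xb\zeta\right).
\end{equation}
Hence $m/C\to N$ locally uniformly. So on each compact set the functions $F$, $\varepsilon_\pm$, $\zeta$ and $\xi$ are $O(e^{-cC})$ for some $c>0$. Inserting this in \eqref{eq:m} gives $m=CN+o(1)$ locally uniformly. The second equality in \eqref{eq:two} becomes
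$$CbN=CaM_++a\log(p_0/p_1)+o(1).$$
Therefore $aM_+=bN$ and $p_0=p_1$. The model for $-X$ satisfies the same hypotheses, with $p_0,\ldots,p_k$ in reverse order. So we also have $p_{k-1}=p_k$.

\medskip\noindent\underline{Step 3}: the exponentially small terms.
Now $m=-\log F$, and
$$\frac1{1-\varepsilon_-}-\frac F{1-F}=1+\frac{\varepsilon_--F}{(1-\varepsilon_-)(1-F)},\qquad
\frac{1-F}{1-\varepsilon_-}=1+\frac{\varepsilon_--F}{1-\varepsilon_-}.$$
From \eqref{eq:zeta} and $m=CN+o(1)$ we obtain, locally uniformly,
\begin{equation}\label{eq:fine}
\zeta=(1+o(1))(\varepsilon_--F),\qquad F\sim e^{-CN},\qquad\varepsilon_\pm\sim e^{-CM_\pm}.
\end{equation}
Fix $x$, and put $\rho:=N(x^+)/N(x)\in(0,1)$ and $Z(x):=\int_x^{x^+}b\zeta$. Then $a(x)=b(x)/(1-\rho)$, and $m(x^+)=\rho e^{Z(x)}m(x)$ by \eqref{eq:m}. So the second equality in \eqref{eq:two} is equivalent to
$$\frac\rho{1-\rho}\left(e^{Z(x)}-1\right)=\frac{\xi(x)+\zeta(x)}{1+\xi(x)}.$$
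Since $F(x)=\varepsilon_+(x)F(x^+)=o(\varepsilon_+(x))$, the right side is asymptotic to $\varepsilon_+(x)+\varepsilon_-(x)$. With $\gamma:=\min\{M_-,M_+\}$ we conclude that, for every $x$,
\begin{equation}\label{eq:key}
0<\liminf Z(x)e^{C\gamma(x)}\leq\limsup Z(x)e^{C\gamma(x)}<\infty.
\end{equation}

\medskip\noindent\underline{Step 4}: \eqref{eq:key} is impossible. We distinguish two cases.

\emph{First case: $M_-(y)\neq N(y)$ for some points $y$ arbitrarily close to $\omega$.} The function $V:=\min\{M_-,N\}$ is positive and continuous, and it vanishes in the limit at $\omega$. So we can choose such a point $y>x_0^+$ with $V(y)<\min_{[x_0,x_0^+]}V$. Let $y_*$ be the smallest minimizer of $V$ on $[x_0,y]$. Then $y_*=x^+$ for some $x>x_0$, and $V>V(y_*)$ on $[x,y_*)$. Moreover $M_-(y_*)\neq N(y_*)$. This is clear if $y_*=y$, and otherwise it follows from $V(y_*)\leq N(y)<N(y_*)$.

By \eqref{eq:fine}, $\zeta=O(e^{-CV})$ on $[x,y_*]$. In a fixed neighborhood of $y_*$, $\zeta$ eventually has constant sign and $|\zeta|\sim e^{-CV}$ uniformly. Laplace's method and dominated convergence give, respectively,
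$$\frac1C\log|Z(x)|\to-V(y_*)\quad\mbox{and}\quad Z(x)e^{CV(y_*)}\to0.$$
The first limit and \eqref{eq:key} imply $\gamma(x)=V(y_*)$. Then the second limit contradicts \eqref{eq:key}.

\emph{Second case: $M_-=N$ on some interval $[y_0,\omega)$.} Then $N(y^-)=2N(y)$ for $y\geq y_0$. Fix $Y\in(y_0,\omega)$. By \eqref{eq:m}, uniformly for $y\in[y_0,Y]$,
$$\log\frac{\varepsilon_-(y)}{F(y)}=2m(y)-m(y^-)=2m(y)\left(1-e^{-\int_{y^-}^yb\zeta}\right)=O\left(C\max_{[y^-,y]}|\zeta|\right),$$
and this tends to zero. So, by \eqref{eq:fine}, eventually we have
$$|\zeta(y)|=O(CF(y))\max_{[y^-,y]}|\zeta|\leq\frac12\max_{[y^-,y]}|\zeta|\quad\mbox{for all }y\in[y_0,Y].$$
Hence the maximum of $|\zeta|$ on $[y_0^-,Y]$ is attained on $[y_0^-,y_0]$. There it is $O(e^{-c_0C})$, with $c_0>0$ independent of $Y$. As $Y$ is arbitrary, $Z(x)=O(e^{-c_0C})$ for each $x\geq y_0$. By \eqref{eq:key}, $\gamma\geq c_0$ on $[y_0,\omega)$. This is impossible, because $\gamma(x)\to0$ as $x\to\omega$.
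\end{proof}

When there are as many parameters as levels the argument is much shorter. For $k=2$ the next result covers location-scale models.

\begin{proposition}[$k\geq2$ parameters and $k$ levels]
Let $\{F_\theta:\theta\in\Theta\}$ be distributions on $(\alpha,\omega)$ with positive continuous densities, and let $\bl$ be a spacing of length $k\geq2$. Assume that every increasing $k$-tuple in $(\alpha,\omega)$ is the vector of $\bl$-quantiles of some $F_\theta$. Then $\bl$ is not uniformly optimal.
\end{proposition}
\begin{proof}
Suppose the contrary. Given $x<y$, choose $\theta$ with $F_\theta(x)=\lambda_1$ and $F_\theta(y)=\lambda_2$. By Lemma \ref{lem:stat},
$$f_{\theta_0}(x)\,L\left(\frac{p_0}{F_{\theta_0}(x)},\frac{p_1}{F_{\theta_0}(y)-F_{\theta_0}(x)}\right)$$
does not depend on $\theta_0$. Letting $y\to\omega$, we see that $(\Psi\circ F_{\theta_0})'$ does not depend on $\theta_0$, where $\Psi'(u):=L(p_0/u,p_1/(1-u))>0$. So two distribution functions of the model which agree at one point of $(\alpha,\omega)$ coincide. But there are two of them with equal $\lambda_1$-quantiles and different $\lambda_2$-quantiles.
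\end{proof}

\section{Examples}\label{sec:ex}
We describe more closely the models found in Proposition \ref{prop:main}.

\begin{example}[Location and scale parameters]
Let $F_\theta=G(\cdot-\theta)$ on $\mathbb R$. The equation $G_\lambda^{-1}(G(x-\theta))=A(x)-B(\theta)$ forces the continuous function $G_\lambda^{-1}\circ G$ to be affine. So $\lambda$ is uniformly optimal if and only if $G(x)=G_\lambda((x-\eta)/s)$ for some $\eta\in\mathbb R$ and $s>0$. Likewise, for a scale model on $(0,\infty)$ the condition is $F_\theta(x)=G_\lambda((\log(x/\theta)-\eta)/s)$. The median corresponds to
$$G_{1/2}^{-1}(u)=\int_0^{z(u)}\frac{\tanh(t/2)}{2t}\,dt.$$
Each $G_\lambda$ has a log-concave density. Indeed $(\log G_\lambda')'=w_\lambda'(G_\lambda)$, and
$$w_\lambda(v)=\int_0^1\left(\frac{t\lambda}v+\frac{(1-t)(1-\lambda)}{1-v}\right)^{-1}dt$$
is concave, being an average of harmonic means of positive affine functions. By \eqref{eq:wtails} the tails are doubly exponential:
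$$\log\log\frac1{G_\lambda(-x)}\sim\frac x\lambda\quad\mbox{and}\quad\log\log\frac1{1-G_\lambda(x)}\sim\frac x{1-\lambda}\quad\mbox{as }x\to\infty.$$
\end{example}

\begin{example}[The right endpoint parameter as a limit]
As $\lambda\to1$ we have $z(\lambda)/w_\lambda(v)\to1/v$ locally uniformly, and hence
$$z(\lambda)\left(G_\lambda^{-1}(u)-G_\lambda^{-1}(1/2)\right)\to\log(2u).$$
So $G_\lambda$ converges in type to the law of $\log U$, where $U$ is uniform on $(0,1)$. Example 5 in (Bignozzi, Macci and Petrella 2016) has $F_\theta(x)=G(x)/G(\theta)$ on $(0,\theta)$, and the transformation $\log G$ turns it into the location model of $\log U$. It is shown there that $I''_{\lambda,\theta_0}(\theta_0)$ increases with $\lambda$, so that no optimal level exists. That model is thus the boundary member $\lambda=1$ of our family.
\end{example}

\begin{example}[Moving levels]
Every level curve $\ell$ on $\mathbb R$ is uniformly optimal in some model. In the variable $z=z(u)$, the equation $u'=w_{\ell(x)}(u)$ becomes $z'=(z(u)-z(\ell(x)))/(u-\ell(x))$. The right side is at least $4$. It is smooth in $z$ and grows at most linearly in $|z|$, locally uniformly in $x$. So exactly one global solution passes through each point of $\mathbb R\times(0,1)$, and it is a distribution function. Let $F_\theta$ be the solution with $F_\theta(\theta)=\ell(\theta)$. Then Condition \ref{cond} holds, and \eqref{eq:ode} holds with $A(x)=x$.
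\end{example}

\section{Comparisons between rate functions for some classical models}\label{sec:comp}
We finish with the Normal, Cauchy, logistic and Gumbel location models considered in (Bignozzi, Macci and Petrella 2016). Their Weibull and Pareto models reduce to the Gumbel one by a decreasing transformation, which exchanges $\lambda$ and $1-\lambda$. Their skewness models and their scale models on the whole line do not satisfy Condition \ref{cond}, and are not covered by our results.

\paragraph{Small deviations.}
Let $F_\theta=G(\cdot-\theta)$, where $G$ has a smooth positive density, and put
$$c(u):=I''_{u,\theta_0}(\theta_0)=\frac{\{G'(G^{-1}(u))\}^2}{u(1-u)}.$$
With $v:=G(G^{-1}(\lambda)+\theta-\theta_0)$ and $d:=z(v)-z(\lambda)$, formulas \eqref{eq:w} and \eqref{eq:dH} give
$$\frac\partial{\partial\lambda}I_{\lambda,\theta_0}(\theta)=d\left(S(d)\sqrt{c(v)/c(\lambda)}-1\right).$$
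At $\lambda=\lambda_{\max}$ we can write $c(v)/c(\lambda)=1-\kappa d^2+o(d^2)$, and the derivative becomes $\frac12(\frac1{12}-\kappa)d^3+o(d^3)$. Taylor expansions give the following values:
$$\begin{array}{lcccc}
&\mbox{Normal}&\mbox{Cauchy}&\mbox{logistic}&\mbox{Gumbel}\\
\lambda_{\max}&1/2&1/2&1/2&\simeq0.2032\\
\kappa&\frac\pi8-\frac14&\frac{\pi^2}8-\frac14&\frac14&\frac{1-2\lambda_{\max}}4
\end{array}$$
In all four cases $\kappa>1/12$. So $\lambda_{\max}$ is beaten at \emph{every} $\theta\neq\theta_0$ close enough to $\theta_0$: by a smaller level if $\theta>\theta_0$, and by a larger one if $\theta<\theta_0$.

\paragraph{Distant deviations.}
For the Normal, Cauchy and logistic distributions we have
$$\log(1-G(x+t))\sim\log(1-G(x))\quad\mbox{as }x\to\infty,\mbox{ for every }t,$$
and similarly in the lower tail. Hence $I_{\lambda,\theta_0}(\theta)/I_{\lambda',\theta_0}(\theta)$ tends to $(1-\lambda)/(1-\lambda')$ as $\theta\to\infty$, and to $\lambda/\lambda'$ as $\theta\to-\infty$. Letting $\lambda'$ approach $0$ or $1$, we get for every level $\lambda$
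$$\inf_{\theta\neq\theta_0}\frac{I_{\lambda,\theta_0}(\theta)}{I^*_{\theta_0}(\theta)}\leq\min\{\lambda,1-\lambda\}\leq\frac12.$$
Moving levels do not attain the envelope either. By \eqref{eq:ode} and \eqref{eq:wtails}, a uniformly optimal level curve would force, for $x<y$,
$$\frac{\log(1-F_\theta(y))}{\log(1-F_\theta(x))}\to\exp\left(\int_x^y\frac{dA}{1-\ell}\right)>1\quad\mbox{as }\theta\to-\infty,$$
whereas this limit equals $1$ in all four models.

\begin{thebibliography}{99}
\bibitem{BJ} Berk, R.H., and D.H. Jones. 1979. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47:47--59.
\bibitem{BMP} Bignozzi, V., C. Macci, and L. Petrella. 2016. Large deviations for method-of-quantiles estimators of one-dimensional parameters. arXiv:1611.04765.
\bibitem{DZ} Dembo, A., and O. Zeitouni. 1998. \emph{Large Deviations Techniques and Applications}. 2nd ed. New York: Springer.
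\bibitem{DMT} Duffy, K.R., C. Macci, and G.L. Torrisi. 2011. Sample path large deviations for order statistics. \emph{J. Appl. Probab.} 48:238--257.
\bibitem{E} Eubank, R.L. 1981. A density-quantile function approach to optimal spacing selection. \emph{Ann. Statist.} 9:494--500.
\bibitem{F} Fan, X. 2023. Sharp moderate and large deviations for sample quantiles. arXiv:2306.15980.
\bibitem{FMB} Farias, R.C., E. Moisan, and J.-M. Brossier. 2013. Optimal asymmetric binary quantization for estimation under symmetrically distributed noise. arXiv:1310.6938.
\bibitem{HMP} Hashorva, E., C. Macci, and B. Pacchiarotti. 2013. Large deviations for proportions of observations which fall in random sets determined by order statistics. \emph{Methodol. Comput. Appl. Probab.} 15:875--896.
\bibitem{JW} Jager, L., and J.A. Wellner. 2007. Goodness-of-fit tests via phi-divergences. \emph{Ann. Statist.} 35:2018--2053.
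\bibitem{KK} Kester, A.D.M., and W.C.M. Kallenberg. 1986. Large deviations of estimators. \emph{Ann. Statist.} 14:648--664.
\bibitem{N} Nikitin, Ya. 1995. \emph{Asymptotic Efficiency of Nonparametric Tests}. Cambridge: Cambridge University Press.
\bibitem{O} Ogawa, J. 1951. Contributions to the theory of systematic statistics, I. \emph{Osaka Math. J.} 3:175--213.
\bibitem{PT} Poor, H.V., and J.B. Thomas. 1977. Applications of Ali--Silvey distance measures in the design of generalized quantizers for binary decision systems. \emph{IEEE Trans. Commun.} 25:893--900.
\bibitem{T} Tsitsiklis, J.N. 1993. Extremal properties of likelihood-ratio quantizers. \emph{IEEE Trans. Commun.} 41:550--558.
\end{thebibliography}
\end{document}
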